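\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Ct}{\mathtt C}
\newcommand{\X}{\overline{\mathtt X}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\TV}{{\rm TV}}

\begin{document}
\title[Snapshots versus paths]{Volume Estimation in a Time-Discretized Skorokhod Reflection Problem: Snapshots Versus Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the volume of a moving convex body of $\R^m$ at time $t_j$ from $N$ independent copies of the projected Euler scheme of a standard Brownian motion. The step is fixed, and the body lies between two fixed balls centered at the starting point. For $m\geqslant 3$, no estimator computed from the positions at time $t_j$ has worst-case risk $O(N^{-a})$ with $a>4/(m+1)$. For $m=3$, this shows that the volume of the convex hull has the optimal exponent. If $j\geqslant 2$ and the previous position of each copy is also available, the minimax exponent is $1/2+2/(m-1)$, which is strictly larger.
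\end{abstract}
\maketitle

\section{Introduction}
An animal moves in a convex territory $\Ct(t)\subset\R^m$, $t\in[0,T]$, and one wishes to learn the size of this territory from recorded locations. Cholaquidis et al. \cite{CFLP} estimate a fixed territory from a reflected Brownian motion. For a moving one, Marie \cite{Marie} works with the projected Euler scheme of a reflected diffusion (see Bernicot and Venel \cite{BV}). We consider its simplest instance, with zero drift and identity diffusion matrix:
\begin{equation}\label{scheme}
\X_0=0,\qquad
\X_j=\Pi_{\Ct(t_j)}(\mathtt H_j),\qquad
\mathtt H_j=\X_{j-1}+\mathtt W_{t_j}-\mathtt W_{t_{j-1}}\quad(1\leqslant j\leqslant n),
\end{equation}
where
\begin{itemize}
\item $\mathtt W$ is a standard Brownian motion in $\R^m$, $t_j=jT/n$, and $T$ and $n$ are fixed.
\item $\Pi_K$ is the metric projection onto the convex body $K$.
\item $\Ct$ belongs to the class $\mathcal C$ of decreasing convex-body-valued multifunctions such that $\frac12\B\subset\Ct(\cdot)\subset 2\B$, with $\B$ the closed unit ball.
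\end{itemize}
A lower bound for (\ref{scheme}) holds in every model containing it. Given $N$ independent copies of $\X$, we call $(\X_j^1,\dots,\X_j^N)$ the \emph{snapshot} at time $t_j$. Marie estimates $\Ct(t_j)$ by the convex hull $\widehat\Ct_{N,j}$ of the snapshot. He proves pointwise consistency for decreasing multifunctions, and an error $o_{\mathbb P}(1/N)$ for $m=1$ and a constant diffusion coefficient. For $m=1$, the Hausdorff error of the hull and the error on the length agree up to a factor $2$. We ask how far a result of this kind on the volume can be taken in higher dimension.

For uniform samples, the volume of the hull can be greatly improved. Its worst-case error is of order $N^{-2/(m+1)}$, and a bias correction gives the minimax rate $N^{-(m+3)/(2m+2)}$ (see Gayraud \cite{Gayraud}, and Baldin and Rei\ss\ \cite{BR} for Poisson samples). Last and Molchanov \cite{LM} extend the correction to general hulls, when the intensity is known on the hull. In (\ref{scheme}), a positive fraction of the snapshot lies exactly on the boundary, so one may expect to do better still. However, the density of these points involves the curvature of the unknown body.

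Theorem \ref{snap} shows that this is a real obstruction. For $m\geqslant3$, the exponent of a snapshot estimator cannot exceed $4/(m+1)$, and for $m=3$ no correction of the hull gains a power of $N$ in the worst case. Theorem \ref{path} shows that, for $j\geqslant2$, knowing where each copy was one step earlier removes the obstruction. To our knowledge, volume estimation has not been studied in this model before.

Our lower bound uses the duality between moment matching and polynomial approximation (see Lepski et al. \cite{LNS}), applied in many small cells as in Robins et al. \cite{RTLV}. Aronow and Lopatto \cite{AL} match moments of high order in regression with a rough design. There the design density is a free nuisance parameter. Here it is determined by the boundary through an operator of Monge--Amp\`ere type, and the main work is to match moments of every order under this constraint (Lemma \ref{poly}). The closest geometric precedent is Eldan \cite{Eldan}, who matches the one-point laws of two random perturbations of a ball, for uniform sampling in growing dimension. Our use of small bumps to act on a Hessian determinant in the weak sense is in the spirit of Lewicka and Pakzad \cite{LP}.

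\medskip\noindent
{\bf Notations and basic definitions:}
\begin{itemize}
\item $d:=m-1$, and $D$ is the open unit ball of $\R^d$. Points of $\R^d\times\R$ are written $(x,z)$.
\item $d_{\rm H}$ is the Hausdorff distance, and $\Gamma^\alpha$ is the open $\alpha$-neighborhood of a set $\Gamma$.
\item $\|\mu\|_\TV$ is the total mass of $|\mu|$, and $A_*\mu$ is the image of $\mu$ by a map $A$. Integrable functions are identified with measures.
\item For an open set $U\subset\R^d$, $\F(U,\eta):=\{f\in C_c^\infty(U):\|\nabla^2f\|_\infty\leqslant\eta\}$, with the operator norm on Hessians. We set $V(f):=\int f$.
\item A subset of $C_c^\infty(O)$ is \emph{bounded} if its elements are supported in one compact subset of $O$ and their derivatives of each order are uniformly bounded.
\item The constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ may depend on fixed parameters. They never depend on $N$, on $\Ct$, or on the scales $\ell$, $s$, $\tau$, $L$ used below.
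\end{itemize}

\section{Main results}
Let $\mathcal R^{\rm snap}_{N,j}$ (resp. $\mathcal R^{\rm path}_{N,j}$) be the infimum of
\[
\sup_{\Ct\in\mathcal C}\E|\widehat v-\vol(\Ct(t_j))|
\]
over the measurable functions $\widehat v$ of the snapshot at time $t_j$ (resp. of the $N$ complete paths) in Model (\ref{scheme}). Our main result is the first inequality below.

\begin{theorem}\label{snap}
Let $m\geqslant3$, $j\in\{1,\dots,n\}$ and $\varepsilon>0$. For $N$ large enough,
\[
N^{-\frac4{m+1}-\varepsilon}\leqslant\mathcal R^{\rm snap}_{N,j}
\leqslant\sup_{\Ct\in\mathcal C}\E|\vol(\widehat\Ct_{N,j})-\vol(\Ct(t_j))|
\lesssim\Big(\frac{\log N}N\Big)^{\frac2{m-1}}.
\]
In particular, $\mathcal R^{\rm snap}_{N,j}=N^{-1+o(1)}$ when $m=3$. The lower bound still holds if $\Ct$ is known on $[0,t_{j-1}]$ and $\partial\Ct(t_j)$ is required to be $C^\infty$ with principal curvatures in $[1/4,2]$.
\end{theorem}

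\noindent
So, a snapshot cannot give the volume with worst-case risk $O(1/N)$ when $m\geqslant4$, nor $O(N^{-1/2})$ when $m\geqslant8$. When $m\geqslant6$, its minimax rate is slower than that of a uniform sample, although its convex hull has the faster worst-case rate. For $m\geqslant4$, we do not determine the exact exponent, which lies between $2/(m-1)$ and $4/(m+1)$.

When the copies can be followed in time, the exponent is determined in every dimension $m\geqslant2$.

\begin{theorem}\label{path}
Let $m\geqslant2$, $j\in\{2,\dots,n\}$ and $\varepsilon>0$. For $N$ large enough,
\[
N^{-\frac12-\frac2{m-1}}\lesssim\mathcal R^{\rm path}_{N,j}\leqslant N^{-\frac12-\frac2{m-1}+\varepsilon}.
\]
The upper bound is achieved by an estimator which only uses the pairs $(\X^i_{j-1},\X^i_j)$.
\end{theorem}

\noindent
Since $4/(m+1)<1/2+2/(m-1)$, snapshots lose a power of $N$ for every $m\geqslant3$ and $j\geqslant2$. For $m=3$, the two minimax exponents are exactly $1$ and $3/2$.

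\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{snap}}
The upper bound follows from Steiner's formula and the next lemma. It is a routine random version of the construction of Bronshtein and Ivanov \cite{BI}; see Brunel \cite{Brunel} for general bounds of this type.

\begin{lemma}\label{hull}
For $m\geqslant2$, $j\geqslant 1$ and $N\geqslant2$, $\E[d_{\rm H}(\widehat\Ct_{N,j},\Ct(t_j))^2]\lesssim(\log N/N)^{4/(m-1)}$.
\end{lemma}

We turn to the lower bound, for which $d\geqslant2$. Given a convex body $K$ with $\frac12\B\subset K\subset2\B$, let $\Ct$ equal $2\B$ on $[0,t_{j-1}]$ and $K$ on $[t_j,T]$, with linear Minkowski interpolation in between. The density $p$ of $\mathtt H_j$ is then a positive radial Schwartz function, which does not depend on $K$. Suppose that $\partial K$ is smooth, with outer normal $\mathbf u$ and shape operator $\mathbf S$. The law of $\X_j$ has density $p$ in ${\rm int}(K)$, and surface density
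\begin{equation}\label{surface}
\int_0^\infty p(\mathbf x+t\mathbf u(\mathbf x))\det(\mathbf I+t\mathbf S(\mathbf x))dt
\qquad\text{on }\partial K.
\end{equation}

For small $\ell>0$, a \emph{cell} is the image of $D\times(-1,1)$ by the chart
\[
(x,z)\longmapsto(1+\ell^2z)\,\omega(\ell x),\qquad\omega(y):=(y,\sqrt{1-\|y\|^2}),
\]
possibly followed by a rotation. Given $f\in\F(D,1/2)$, replace the part of the unit sphere lying in the cell by the image of the graph of $f$. The principal curvatures of the new surface are the eigenvalues of $\mathbf I-\nabla^2f$ up to $O(\ell)$. They lie in $[1/4,2]$, so the surface bounds a convex body. The same is true if several disjoint cells are modified.

Let $\ell^d\nu_f^\ell$ be the law of $\X_j$ restricted to the cell and read in the chart. By (\ref{surface}), modifying a cell does not change the law of $\X_j$ outside of it. Hence the total mass of $\nu^\ell_f$ does not depend on $f$.

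For a body with radial function $R(y)$ in the direction $\omega(y)$, the density of (\ref{surface}) with respect to $dy$ is a smooth function $F(y,R,\nabla R,\nabla^2R)$. Since $p$ is radial, $F$ is unchanged when $y$ and $\nabla R$ both change sign. Thus $F(\ell x,1+\ell^2f,\ell\nabla f,\nabla^2f)$ is even in $\ell$, and
\begin{equation}\label{true}
\begin{split}
\int\phi\,d\nu_f^\ell={}&\int_D\phi(x,f(x))\big[\rho(\nabla^2f)+\ell^2\rho_\ell(x,f,\nabla f,\nabla^2f)\big]dx\\
&+\ell^2\int_D\int_{-1}^{f(x)}\phi(x,z)p_\ell(x,z)\,dz\,dx.
\end{split}
\end{equation}
Here $\rho_\ell$, $p_\ell$ and their derivatives of each order are bounded uniformly in $\ell$ on the relevant bounded sets, and
\[
\rho(\mathbf A):=\int_0^\infty p((1+t)\omega(0))\det((1+t)\mathbf I-t\mathbf A)dt
=\sum_{i=0}^d(-1)^ia_iS_i(\mathbf A),
\]
where $S_i(\mathbf A)$ is the sum of the principal minors of order $i$, and $a_0,\dots,a_d>0$.

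\begin{lemma}\label{priors}
Let $k\geqslant2$ and $\gamma\in(0,1)$. For $\ell$ small enough, there are probability measures $\pi_0,\pi_1$ on $\F(D,1/2)$ such that $\pi=\pi_1-\pi_0$ satisfies
\[
\int Vd\pi\geqslant\ell^\gamma,\qquad
\Big\|\int\nu_f^\ell\,\pi(df)\Big\|_\TV\lesssim\ell^{d+2},\qquad
\Big\|\int(\nu_f^\ell)^{\otimes i}\pi(df)\Big\|_\TV\lesssim\ell^{2-\gamma}\quad(2\leqslant i\leqslant k).
\]
\end{lemma}

\noindent
Lemmas \ref{hull} and \ref{priors} are proved in Subsubsections \ref{s_hull} and \ref{s_priors}.

Choose $M\asymp\ell^{-d}$ disjoint cells. Under hypothesis $\iota\in\{0,1\}$, build $K$ from independent functions $f_1,\dots,f_M$ of law $\pi_\iota$. Each observation falls in a given cell with a probability of order $\ell^d$ which does not depend on $K$. So the expected number of cells with at least $i$ observations is $O(N^i\ell^{d(i-1)})$.

Condition on which observations fall in which cells. The contents of the cells are then independent, and the remaining observations have the same law under both hypotheses. A cell with $i$ observations has the law $\int(\nu_f^\ell)^{\otimes i}\pi_\iota(df)$, normalized. By Lemma \ref{priors}, the total variation distance between the two laws of the snapshot is
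\[
O\big(N\ell^{d+2}+N^2\ell^{d+2-\gamma}+N(N\ell^d)^k\big).
\]
Take $\ell=N^{-2/(d+2-2\gamma)}$. The first two terms tend to $0$. Since $d\geqslant2$, $N\ell^d$ is a negative power of $N$, so the third term also tends to $0$ for $k$ fixed and large.

In polar coordinates,
\[
\vol(K)=\vol(\B)+\ell^{d+2}\sum_{a=1}^MV(f_a)+O(\ell^4).
\]
The means $v_0,v_1$ of $\vol(K)$ under the two hypotheses thus satisfy $v_1-v_0\gtrsim\ell^{2+\gamma}$, while its standard deviations are $O(\ell^3)$. Comparing any estimator $\widehat v$ with $(v_0+v_1)/2$ gives a test, whose two error probabilities add up to $1-o(1)$ at least. By Chebyshev's inequality, under one of the hypotheses, $|\widehat v-\vol(K)|\geqslant(v_1-v_0)/4$ with probability at least $1/2-o(1)$. Therefore
\[
\mathcal R^{\rm snap}_{N,j}\gtrsim\ell^{2+\gamma}=N^{-\frac{4+2\gamma}{m+1-2\gamma}},
\]
and it remains to choose $\gamma$ small.\qed

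\subsubsection{Proof of Lemma \ref{hull}}\label{s_hull}
Let $K=\Ct(t_j)$, let $\mathbf u$ be a unit vector, and let $\mathbf x_{\mathbf u}$ maximize $\langle\mathbf u,\cdot\rangle$ on $K$. Suppose that $\|\mathbf y-\mathbf x_{\mathbf u}-t\mathbf u\|\leqslant r$ for some $t\in[1,2]$, and set $\mathbf x=\Pi_K(\mathbf y)$. Since $\Pi_K$ and ${\rm Id}-\Pi_K$ are $1$-Lipschitz,
\[
t\langle\mathbf u,\mathbf x_{\mathbf u}-\mathbf x\rangle
\leqslant\langle t\mathbf u-(\mathbf y-\mathbf x),\mathbf x_{\mathbf u}-\mathbf x\rangle\leqslant r^2.
\]
So $d_{\rm H}(\widehat\Ct_{N,j},K)\leqslant r^2$ as soon as every unit segment of $4\B$ passes within distance $r$ of some $\mathtt H_j^i$. For $r\leqslant1$, these segments have an $r/2$-net of size $O(r^{-2m})$. The density of $\mathtt H_j$ is bounded below on $5\B$, uniformly on $\mathcal C$. Hence, for some $c>0$,
\[
\mathbb P(d_{\rm H}(\widehat\Ct_{N,j},K)>r^2)\lesssim r^{-2m}\exp(-cNr^{m-1}).
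\]
Take for $r^{m-1}$ a large multiple of $\log N/N$, and use $d_{\rm H}\leqslant4$ on the exceptional event.\qed

\subsubsection{Proof of Lemma \ref{priors}}\label{s_priors}
We first study the leading term of (\ref{true}). For a smooth $f$ on $\R^d$, let $\nu_f$ be the image of $\rho(\nabla^2f(x))dx$ by $x\mapsto(x,f(x))$, and let $\nu_f|_U$ be its restriction to $U\times\R$. For $f\in C_c^\infty(\R^d)$, the measure $\kappa_f:=\nu_f-\nu_0$ has compact support. Three properties will be used.
\begin{itemize}
\item \emph{Locality.} For $U$ open, $\nu_f|_U$ only depends on $f|_U$.
\item \emph{Covariance.} If $A(y,z)=(x+ry,c+\langle w,y\rangle+r^2z)$ maps the graph of $f$ onto that of $\widetilde f$, then $\nu_{\widetilde f}=r^dA_*\nu_f$.
\item \emph{Balance.} Call a compactly supported signed measure on $\R^{d+1}$ \emph{balanced} if it annihilates $1,x_1,\dots,x_d$. Every $\kappa_f$ is balanced.
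\end{itemize}
The first two are immediate. For the third, set $S_i^{ab}:=\partial S_i/\partial\mathbf A_{ab}$. The symmetric matrix field $S_i^{ab}(\nabla^2f)$ is divergence free (see Reilly \cite{Reilly}). Euler's identity and two integrations by parts give, for $i\geqslant1$ and smooth $\phi$,
\begin{equation}\label{null}
\int\phi\,S_i(\nabla^2f)=\frac1i\sum_{a,b}\int f\,S_i^{ab}(\nabla^2f)\,\partial_{ab}\phi,
\end{equation}
which vanishes when $\phi$ is affine.

Let $\chi\in C_c^\infty(\R^d)$ equal $1$ on an open set $U$. Let $G\in C_c^\infty(U\times\R)$ and $h\in C_c^\infty(\R^d)$ be such that $y+\supp h\subset U$ for all $(y,c)\in\supp G$. The signed measure
\[
\pi_{G,h}:=\int G(y,c)\big(\delta_{c\chi+h(\cdot-y)}-\delta_{c\chi}\big)dy\,dc
\]
on functions has mass zero. By locality and covariance,
\begin{equation}\label{elementary}
\int\kappa_f\,\pi_{G,h}(df)=G*\kappa_h
\qquad\text{and}\qquad
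\int Vd\pi_{G,h}=V(h)\int G.
\end{equation}

\begin{lemma}\label{local}
Let $U\subset U'$ be nonempty bounded open subsets of $\R^d$, $d\geqslant2$, with $U$ connected. Let $\chi\in C_c^\infty(U')$ equal $1$ on $U$, let $\eta>0$, and let $I=(-c_0,c_0)$ with $0<c_0\leqslant\eta/\|\nabla^2\chi\|_\infty$. Fix $v\in\{0,1\}$, $q\in\mathbb N^*$ and a bounded subset $\mathcal G$ of $C_c^\infty(U\times I)$. For $\tau$ small enough and every balanced $g\in\mathcal G$, there is a signed measure $\pi$ of mass zero on $\F(U',\eta)$ such that
\[
\|\pi\|_\TV\lesssim\tau^{-d-2},\qquad\int Vd\pi=v,\qquad
\Big\|\int\kappa_f\,\pi(df)-g\Big\|_\TV\lesssim\tau^q.
\]
Moreover, $\tau^{d+2}\pi$ is the sum of a fixed number of measures $\pi_{G,h}$. In each of them, $h\in\F(\tau D,\eta)$ does not depend on $g$, while $G$ depends continuously on $g$ and stays in a fixed bounded subset of $C_c^\infty(U\times I)$.
\end{lemma}

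A \emph{$(k,L)$-polynomial} is a functional
\[
P(f)=\phi_0+\sum_{i=1}^k\int\phi_i\,d\kappa_f^{\otimes i}
\quad\text{with}\quad\phi_0\in\R
\quad\text{and}\quad\|\phi_i\|_\infty+\|\phi_i\|_{\rm Lip}\leqslant L\quad(i\geqslant1).
\]

\begin{lemma}\label{poly}
Let $d\geqslant2$, $k\geqslant1$, $\eta,\gamma>0$, and let $\Omega$ be an open ball of $\R^d$. For every $L\geqslant1$ and every $(k,L)$-polynomial $P$,
\[
\sup_{\F(\Omega,\eta)}|P-V|\gtrsim L^{-\gamma}.
\]
\end{lemma}

\noindent
These two lemmas are proved in Subsubsections \ref{s_local} and \ref{s_poly}. We deduce Lemma \ref{priors} in three steps. Step 1 matches moments in a weak norm, Step 2 passes to total variation, and Step 3 treats the terms of order $\ell^2$ in (\ref{true}).

\medskip\noindent
{\bf Step 1.} Fix $\Omega$, $\eta$ and $\gamma'\in(0,1/7)$. For $f\in\F(\Omega,\eta/2)$, the measures $\kappa_f$ are uniformly bounded and carried by a fixed compact set. On this set, the admissible $(\phi_1,\dots,\phi_k)$ form a compact convex family for the uniform norm. Let $\pi$ range over the finitely supported signed measures on $\F(\Omega,\eta/2)$ with mass zero and $\|\pi\|_\TV\leqslant1$. The minimax theorem and Lemma \ref{poly} give
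\[
\sup_\pi\min_P\int(V-P)d\pi=\min_P\sup_{\F(\Omega,\eta/2)}|V-P|\gtrsim L^{-\gamma'}.
\]
Take a nearly optimal $\pi$. Since $P=0$ is allowed and $V$ is bounded,
\begin{equation}\label{weak}
\int Vd\pi\gtrsim L^{-\gamma'}
\quad\text{and}\quad
\Big|\iint\phi\,d\kappa_f^{\otimes i}\,\pi(df)\Big|\lesssim\frac{\|\phi\|_\infty+\|\phi\|_{\rm Lip}}L\quad(i\leqslant k).
\end{equation}
In such families of bounds, $\kappa_f$ and $\nu_f|_\Omega$ are interchangeable, because they differ by a fixed finite measure and $\pi$ has mass zero.

\medskip\noindent
{\bf Step 2.} Let $s=L^{-1/6}$, and consider the open cubes $Q\subset\Omega$ of the grid of side $s$. Choose $\chi_Q\in C_c^\infty(Q)$ with $\|\chi_Q\|_{C^2}\lesssim s^{-4}$, equal to $1$ on the \emph{core} of $Q$, that is, at distance at least $s^2$ from $\partial Q$. Let $\zeta_Q$ be independent vectors of $\R^{d+1}$ with a fixed smooth compactly supported density. Set
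\[
\xi=(\xi',\xi''):=s^5\sum_Q\zeta_Q\chi_Q,
\qquad\widetilde f(x+\xi'(x)):=f(x)+\xi''(x).
\]
Since $\|\xi\|_{C^2}\lesssim s$, the map ${\rm Id}+\xi'$ is a diffeomorphism of $\Omega$ for small $s$, and $\nabla^2\widetilde f(x+\xi'(x))=\nabla^2f(x)+O(s)$. Hence $\widetilde f\in\F(\Omega,\eta)$ and $V(\widetilde f)=V(f)+O(s)$. Moreover, $\nu_{\widetilde f}|_\Omega$ is the image of $(\rho(\nabla^2f)+O(s))\mathbf 1_\Omega dx$ by $x\mapsto(x,f(x))+\xi(x)$.

Outside a subset of $\Omega^i$ of measure $O(s)$, the points $x_1,\dots,x_i$ lie in the cores of distinct cubes, and so receive independent displacements. If $\lambda_s$ is the law of $s^5\zeta_Q$, then
\[
\big\|\E(\nu_{\widetilde f}|_\Omega)^{\otimes i}-(\nu_f|_\Omega*\lambda_s)^{\otimes i}\big\|_\TV\lesssim s.
\]
Convolution with $\lambda_s^{\otimes i}$ turns a test function bounded by $1$ into one with Lipschitz constant $O(s^{-5})$. Let $\widetilde\pi$ be the image of $\pi$ by the Markov kernel $f\mapsto\widetilde f$. It has mass zero and norm at most $1$. By (\ref{weak}), for small $s$,
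\begin{equation}\label{strong}
\int Vd\widetilde\pi\geqslant s^{7\gamma'}
\qquad\text{and}\qquad
\Big\|\int\kappa_f^{\otimes i}\,\widetilde\pi(df)\Big\|_\TV\lesssim s\quad(i\leqslant k).
\end{equation}

\medskip\noindent
{\bf Step 3 (conclusion).} Fix $\chi\in C_c^\infty(D)$ equal to $1$ on $U=\frac12D$, and set $c_0=1/(2\|\nabla^2\chi\|_\infty)$ and $I=(-c_0,c_0)$. Apply Step 2 with
\[
\Omega=\tfrac18D,\qquad\eta=\min\{1/2,c_0/4\},\qquad s=\ell^{d+2},\qquad\gamma'=\frac{\gamma}{7(d+2)}.
\]
Let $G_0\in C_c^\infty(\frac18D\times\frac14I)$ be a probability density, and let $\pi^*:=\int\pi_{G_0,h}\,\widetilde\pi(dh)$. This measure lives on $\F(D,1/2)$. The terms $\delta_{c\chi}$ cancel, so $\|\pi^*\|_\TV\leqslant1$. For fixed $(y,c)$, the measure $\nu_{c\chi+h(\cdot-y)}|_D$ is a fixed measure plus a translate of $\kappa_h$. By (\ref{true}) and (\ref{strong}),
\begin{equation}\label{almost}
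\int Vd\pi^*\geqslant\ell^\gamma
\qquad\text{and}\qquad
\Big\|\int(\nu^\ell_f)^{\otimes i}\pi^*(df)\Big\|_\TV\lesssim\ell^2\quad(i\leqslant k).
\end{equation}

It remains to improve the case $i=1$. By (\ref{true}) and a change of variables,
\begin{equation}\label{defect}
\int\nu_f^\ell\,\pi_{G,h}(df)=G*\kappa_h+\ell^2g_{G,h},
\end{equation}
where, for $X\in\R^{d+1}$,
\begin{align*}
g_{G,h}(X)=\int_{\supp h}\Big[&G(X-(x,h(x)))\rho_\ell(X,\nabla h(x),\nabla^2h(x))-G(X-(x,0))\rho_\ell(X,0,0)\\
&+p_\ell(X)\int_0^{h(x)}G(X-(x,z))dz\Big]dx.
\end{align*}
Differentiating in $X$ never differentiates $h$. So the derivatives of $g_{G,h}$ are controlled by those of $G$, uniformly in $h$ and $\ell$. Its support lies in $\supp G+\supp h\times[-\|h\|_\infty,\|h\|_\infty]$. Its integral is zero, as is that of the two other terms of (\ref{defect}).

The map $f\mapsto\nu_f^\ell$ commutes with the reflection $x\mapsto-x$. Average $\pi^*$ with its reflected image, which preserves (\ref{almost}). Then, in total variation,
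\[
\int\nu_f^\ell\,\pi^*(df)=\ell^2g_1+O(\ell^{d+2}),
\]
where $g_1$ stays in a bounded subset of $C_c^\infty(U\times I)$. Since $g_1$ has integral zero and is even in $x$, it is balanced.

Apply Lemma \ref{local} to $g_1$ with $U'=D$, $\eta=1/2$, $v=0$, $\tau^{d+2}=\ell^\gamma$, and $q$ such that $\tau^q\leqslant\ell^d$. Symmetrize the resulting measure and call it $\pi'$. By (\ref{defect}) and the last assertion of Lemma \ref{local},
\[
\int\nu_f^\ell\,\pi'(df)=g_1-\ell^{2-\gamma}g_2+O(\ell^d),
\]
where $g_2$ has the same properties as $g_1$. Replacing $\pi^*$ by $\pi^*-\ell^2\pi'$ thus turns the defect $\ell^2g_1$ into $\ell^{4-\gamma}g_2$. After $d$ such corrections, the defect is $O(\ell^{d+2})$.

The corrections have mass zero, annihilate $V$, and have total norm $O(\ell^{2-\gamma})$. By (\ref{almost}), the corrected measure satisfies the three required bounds. It has mass zero and norm at most $2$, so it is a difference of two probability measures.\qed

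\subsubsection{Proof of Lemma \ref{local}}\label{s_local}
Give the multi-index $\beta\in\mathbb N^{d+1}$ the weight $[\beta]:=\beta_1+\dots+\beta_d+2\beta_{d+1}$, and set $M_\beta(h):=\int(x,z)^\beta d\kappa_h$. By balance, $M_\beta=0$ when $[\beta]\leqslant1$.

\medskip\noindent
{\bf Step 1.} We show that $V$ and the $M_\beta$ with $[\beta]=2$ are linearly independent on $\F(D,\eta)$. Suppose that, for a symmetric matrix $\Lambda$ and all $h\in\F(D,\eta)$,
\[
\lambda V(h)+\int\langle\Lambda x,x\rangle d\kappa_h+\lambda'\int h\,\rho(\nabla^2h)=0.
\]
Replacing $h$ by $th$ shows that each homogeneous part vanishes. The part of degree $d+1$ is $\lambda'(-1)^da_d\int h\det\nabla^2h$. For a radial $h$, this integral is a nonzero multiple of $\int_0^\infty h'(r)^{d+1}dr$, which does not vanish if $h\neq0$ is nonincreasing in $r$. So $\lambda'=0$.

By (\ref{null}) and $S_2^{ab}(\mathbf A)={\rm tr}(\mathbf A)\delta_{ab}-\mathbf A_{ab}$, the part of degree $2$ is now
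\[
a_2\int\langle(\Lambda-{\rm tr}(\Lambda)\mathbf I)\nabla h,\nabla h\rangle.
\]
Testing on rapidly oscillating $h$ gives $\Lambda={\rm tr}(\Lambda)\mathbf I$. Hence $\Lambda=0$, because $d\geqslant2$. Finally, $\lambda=0$.

\medskip\noindent
{\bf Step 2.} Let $h_\tau:=\tau^2h(\cdot/\tau)$. Then $V(h_\tau)=\tau^{d+2}V(h)$. By covariance and Taylor's formula,
\[
\tau^{-d-2}G*\kappa_{h_\tau}=\sum_{2\leqslant[\beta]<q+2}\tau^{[\beta]-2}\frac{(-1)^{|\beta|}}{\beta!}M_\beta(h)\,\partial^\beta G+O(\tau^q)
\]
in total variation, uniformly for $G$ in a bounded subset of $C_c^\infty(U\times I)$. For small $\tau$, the measure $\pi_{G,h_\tau}$ lives on $\F(U',\eta)$, since $\nabla^2\chi=0$ where the bump is placed.

By Step 1 and (\ref{elementary}), fixed linear combinations of the measures $\tau^{-d-2}\pi_{G,h_\tau}$, over finitely many $h$, provide:
\begin{itemize}
\item for each $\beta$ of weight $2$, a measure $\pi_G^\beta$ which annihilates $V$, and for which the term of order $\tau^0$ in $\int\kappa_f\,\pi_G^\beta(df)$ is $\partial^\beta G$;
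\item a measure $\pi_G^0$ with $\int Vd\pi^0_G=\int G$, for which this term is zero.
\end{itemize}
In both cases, the term of order $\tau^i$, $1\leqslant i<q$, is a combination of derivatives of $G$ of weight $i+2$. Each of these is a derivative of weight $2$ of a derivative of $G$.

\medskip\noindent
{\bf Step 3 (conclusion).} We use the Poincar\'e lemma with compact supports. As $U$ is connected, each function of $C_c^\infty(U)$ with integral zero is the divergence of a field in $C_c^\infty(U;\R^d)$. For functions supported in a given compact set, the field can be chosen linearly and continuously, with support in a fixed compact set.

Let $\overline g(x):=\int g(x,z)dz$, and let $\zeta\in C_c^\infty(I)$ have integral $1$. Then $g-\overline g\zeta$ is the $z$-derivative of an element of $C_c^\infty(U\times I)$. Since $g$ is balanced, $\overline g={\rm div}(w)$ with $\int w_a=-\int x_a\overline g=0$. So each $w_a$ is again a divergence. Altogether,
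\[
g=\sum_{[\beta]=2}\partial^\beta G_\beta,
\]
with the $G_\beta$ in a bounded subset of $C_c^\infty(U\times I)$.

Start from $v\pi^0_{G_*}+\sum_\beta\pi^\beta_{G_\beta}$, where $G_*\in C_c^\infty(U\times I)$ is fixed with $\int G_*=1$. By Step 2, the error terms of orders $\tau,\dots,\tau^{q-1}$ can be cancelled one after the other by subtracting measures $\tau^i\pi_G^\beta$. These do not change the integral of $V$. Finitely many are needed, so the resulting measure has all the stated properties.\qed

\subsubsection{Proof of Lemma \ref{poly}}\label{s_poly}
We may assume that $\gamma<1$ and that $L$ is large. By covariance, the statement for one ball implies it for every ball. Write $\epsilon:=\sup_{\F(\Omega,\eta)}|P-V|$. We argue by induction on $k$, for all $\Omega,\eta,\gamma$ at once.

For $k=1$, Lemma \ref{local} with $g=0$ and $v=1$ gives $1\lesssim\tau^{-d-2}\epsilon+L\tau^q$. Take $\tau^{d+2}=L^{-\gamma}$ and $q$ large.

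Let $k\geqslant2$ and $\Omega=(k+3)D$. We may assume that $\phi_k$ is symmetric, and we write $\Phi(\mu_1,\dots,\mu_k):=\int\phi_k\,d(\mu_1\otimes\dots\otimes\mu_k)$. We will find a ball $\Omega'\subset\Omega$, a number $\eta'\in(0,\eta/2]$ and finite signed measures $R_1,\dots,R_k$, all independent of $L$ and $P$, such that
\begin{equation}\label{claim}
|\Phi(\nu_\psi|_{\Omega'}-R_1,\dots,\nu_\psi|_{\Omega'}-R_k)|\lesssim L^\gamma\epsilon+L^{-1}
\qquad\text{for all }\psi\in\F(\Omega',\eta').
\end{equation}
This suffices. Indeed, $\nu_\psi|_{\Omega'}-R_i$ is $\kappa_\psi$ plus a fixed measure, so subtracting this form from $P(\psi)$ leaves a $(k-1,O(L))$-polynomial. The induction hypothesis then yields $L^{-\gamma}\lesssim L^\gamma\epsilon+L^{-1}$. Hence $\epsilon\gtrsim L^{-2\gamma}$, and $\gamma$ is arbitrary.

The idea behind (\ref{claim}) is that $\Phi$ is small on perturbations with disjoint supports, because $V$ is additive. Steps 1 and 2 carry any $k$ points of the graph of $\psi$ to $k$ fixed places along disjoint tracks. Step 3 realizes many stages of this transport at once by perturbing $\psi$. Step 4 shows that a power of $\log L$ such operations covers all configurations outside a negligible set.

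\medskip\noindent
{\bf Step 1 (disjoint tracks).} By compactness, there are a finite set $\mathcal W$ of unit vectors and $\vartheta\in(0,1/2]$ with the following property: given $k^2$ unit vectors $u$, some $w\in\mathcal W$ satisfies $|\langle w,u\rangle|\geqslant2\vartheta$ for all of them. For each $w\in\mathcal W$, fix a unit vector $w^\perp$ orthogonal to $w$.

Given distinct points $x_1,\dots,x_k$ of $\R^d$, choose such a $w$ for the directions $(x_i-x_{i'})/\|x_i-x_{i'}\|$. Let ${\rm rk}(i)\in\{1,\dots,k\}$ be the rank of $\langle w,x_i\rangle$ in increasing order, and set
\[
e_i:=\cos(\vartheta\,{\rm rk}(i)/k)\,w^\perp+\sin(\vartheta\,{\rm rk}(i)/k)\,w.
\]
We call $e=(e_1,\dots,e_k)$ a \emph{fan}. There are finitely many fans.

Suppose that ${\rm rk}(i)>{\rm rk}(i')$, and let $w'=\cos(a)w-\sin(a)w^\perp$ with $a=\vartheta({\rm rk}(i)-1/2)/k$. Set $\alpha_0:=\sin(\vartheta/(2k))$. Then $\langle w',e_i\rangle=\alpha_0$ and $\langle w',e_{i'}\rangle\leqslant-\alpha_0$. Also $\langle w',x_i-x_{i'}\rangle\geqslant0$, since $\|w'-w\|\leqslant\vartheta$. Therefore
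\begin{equation}\label{fan}
\|(x_i+re_i)-(x_{i'}+r'e_{i'})\|\geqslant\alpha_0(r+r')\qquad(i\neq i',\ r,r'\geqslant0).
\end{equation}
We say that $e$ \emph{fits} the configuration when (\ref{fan}) holds. The same computation shows that $e$ fits every configuration whose directions are within $\vartheta$ of the original ones.

Fix points $y_i\in\R^d$ with $\|y_i\|=i+1$. For each fan, choose a continuous path $O(t)$ in ${\rm SO}(d)$ with $O(1)=\mathbf I$ and $(i+1)O(i+1)e_i=y_i$ for $1\leqslant i\leqslant k$. The arc $\{tO(t)e_i:1\leqslant t\leqslant i+1\}$ joins $e_i$ to $y_i$. It meets neither the other arcs nor the segments $[0,e_{i'}]$, $i'\neq i$. Fix $\alpha\in(0,\alpha_0/16]$ such that, for all fans, each arc is at distance at least $10\alpha$ from these sets. Let $\Omega':=\frac\alpha8D$.

For a fan $e$, an index $i$ and a \emph{stage} $b\in\mathbb N$, define a track $\Gamma$ and a scale $r$ as follows:
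\begin{itemize}
\item if $b=0$, then $\Gamma$ is the $i$-th arc and $r=1$;
\item if $b\geqslant1$, then $\Gamma=[e_i/2,e_i]$ and $r=2^{1-b}$.
\end{itemize}
The \emph{zone} of $x\in\Omega'$ is $Z_{i,b}(x):=x+r\Gamma^{2\alpha}\subset\Omega$. Suppose that $e$ fits $(x_1,\dots,x_k)\in(\Omega')^k$, and let the stages $b,b'$ have scales $r,r'$. By (\ref{fan}) and the choice of $\alpha$,
\begin{equation}\label{zones}
{\rm dist}(Z_{i,b}(x_i),Z_{i',b'}(x_{i'}))\geqslant4\alpha\max\{r,r'\}\qquad(i\neq i').
\end{equation}

\medskip\noindent
{\bf Step 2 (telescoping).} There are finitely many tracks. Choose $c_0$ so that Lemma \ref{local} applies to all of them with $U=\Gamma^{\alpha/2}$, $U'=\Gamma^\alpha$ and $\eta/4$ in place of $\eta$. Choose smooth signed functions on $\R^{d+1}$, in the variable $(y,z)$, as follows.
\begin{itemize}
\item For each fan and each $i$, $\theta$ is supported in $\{\|y-e_i\|\leqslant\alpha/8,\ |z|\leqslant c_0/2\}$, with $\int\theta=1$ and $\int y\,\theta=0$.
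\item For each $i$ and each $x\in\Omega'$, $R_i(x)$ is supported in $\{\|y-y_i\|\leqslant\alpha/8,\ |z|\leqslant c_0/2\}$, with $\int R_i(x)=1$ and $\int y\,R_i(x)=x$. It is affine in $x$ and does not depend on the fan.
\end{itemize}
Let $\psi\in\F(\Omega',\eta')$ and $\mu(dx):=\rho(\nabla^2\psi(x))\mathbf 1_{\Omega'}(x)dx$. The density of $\mu$ is bounded. By balance, $R_i:=\int R_i(x)\mu(dx)$ does not depend on $\psi$. The form in (\ref{claim}) equals
\begin{equation}\label{integral}
\int\Phi\big(\delta_{(x_1,\psi(x_1))}-R_1(x_1),\dots,\delta_{(x_k,\psi(x_k))}-R_k(x_k)\big)\,d\mu^{\otimes k}.
\end{equation}

Let $A_{x,r}(y,z):=(x+ry,\psi(x)+r\langle\nabla\psi(x),y\rangle+r^2z)$, and take $J\in\mathbb N$ with $2^{-J}\asymp L^{-2}$. Whatever the fan, replacing each Dirac mass in (\ref{integral}) by $(A_{x_i,2^{-J}})_*\theta$ changes the integrand by $O(L2^{-J})=O(L^{-1})$. Next,
\begin{equation}\label{telescope}
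(A_{x,2^{-J}})_*\theta-R_i(x)=\sum_{b=0}^Jg_{i,b}(x),
\end{equation}
where $g_{i,0}(x):=(A_{x,1})_*\theta-R_i(x)$, and $g_{i,b}(x):=(A_{x,r/2})_*\theta-(A_{x,r})_*\theta$ for $b\geqslant1$ and $r=2^{1-b}$.

Each $g_{i,b}(x)$ has the form $(A_{x,r})_*g$. For $b=0$, $g=\theta-(A_{x,1}^{-1})_*R_i(x)$. For $b\geqslant1$, $g$ is the image of $\theta$ by $(y,z)\mapsto(y/2,z/4)$, minus $\theta$. In both cases $g$ is balanced. If $\eta'$ is small enough, $g$ stays in a fixed bounded subset of $C_c^\infty(\Gamma^{\alpha/2}\times(-c_0,c_0))$.

\medskip\noindent
{\bf Step 3 (a bound for products).} Fix a fan and stages $b_1,\dots,b_k$. Let $u_i:\Omega'\to[-1,1]$ be Borel functions such that the open sets $W_i:=\bigcup_{u_i(x)\neq0}Z_{i,b_i}(x)$ are pairwise disjoint. We show that, for fixed $q$ and small $\tau$, uniformly in the stages,
\begin{equation}\label{product}
\Big|\Phi\Big(\int g_{1,b_1}u_1\,d\mu,\dots,\int g_{k,b_k}u_k\,d\mu\Big)\Big|\lesssim\tau^{-k(d+2)}\epsilon+L\tau^q.
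\end{equation}

If $f_i\in\F(W_i,\eta/2)$ for each $i$, then by locality,
\[
\sum_{E\subset\{1,\dots,k\}}(-1)^{k-|E|}P\Big(\psi+\sum_{i\in E}f_i\Big)
=k!\,\Phi(\kappa_{\psi+f_1}-\kappa_\psi,\dots,\kappa_{\psi+f_k}-\kappa_\psi).
\]
The same alternating sum vanishes for $V$, because $k\geqslant2$. All the arguments of $P$ belong to $\F(\Omega,\eta)$, so the right-hand side is at most $2^k\epsilon$ in absolute value. By multilinearity, (\ref{product}) follows once we find signed measures $\varpi_i$ on $\F(W_i,\eta/2)$ with $\|\varpi_i\|_\TV\lesssim\tau^{-d-2}$ and, in total variation,
\begin{equation}\label{represent}
\int g_{i,b_i}u_i\,d\mu=\int(\kappa_{\psi+f}-\kappa_\psi)\,\varpi_i(df)+O(\tau^q).
\end{equation}

Fix $i$, with track $\Gamma$ and scale $r$, and fix $\chi'\in C_c^\infty(\Gamma^{2\alpha})$ equal to $1$ on $\Gamma^\alpha$. For $x\in\Omega'$ and $f\in\F(\Gamma^\alpha,\eta/4)$, define
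\[
T_xf(x+ry):=r^2f(y)+\chi'(y)\big(\psi(x)+r\langle\nabla\psi(x),y\rangle-\psi(x+ry)\big).
\]
By Taylor's formula, $\|\nabla^2T_xf\|_\infty\leqslant\eta/4+O(\eta')$, uniformly in $r$. So $T_xf\in\F(Z_{i,b_i}(x),\eta/2)$ if $\eta'$ is small enough. By locality and covariance,
\[
\kappa_{\psi+T_xf}-\kappa_{\psi+T_x0}=r^d(A_{x,r})_*\kappa_f.
\]
Apply Lemma \ref{local} to the function $g$ of Step 2, and let $\pi_x$ be the image by $T_x$ of the resulting measure. Since $\pi_x$ has mass zero,
\[
\int(\kappa_{\psi+f}-\kappa_\psi)\,\pi_x(df)=r^d\big(g_{i,b_i}(x)+O(\tau^q)\big).
\]

For each cube $Q$ of the grid of side $r$, let $\pi_Q:=r^{-d}\int_Q\pi_x\,u_i(x)\mu(dx)$. Its norm is at most some $B\lesssim\tau^{-d-2}$. The measure $\sum_Q\pi_Q$ satisfies (\ref{represent}), but its norm is too large. To reduce it, we perturb many cubes at once.

Color the cubes with a bounded number of colors, so that points in distinct cubes of one color have disjoint zones. Fix a color and a sign $\pm$. For the cubes of this color, draw independent functions $f_Q$ with laws $\pi_Q^\pm/B$, completed to probability measures by an atom at $0$. Then $f=\sum_Qf_Q$ belongs to $\F(W_i,\eta/2)$, and by locality,
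\[
B\,\E(\kappa_{\psi+f}-\kappa_\psi)=\sum_Q\int(\kappa_{\psi+f'}-\kappa_\psi)\,\pi_Q^\pm(df').
\]
Let $\varpi_i$ be the sum, over colors and signs, of $\pm B$ times the law of $f$. This proves (\ref{represent}), and hence (\ref{product}).

\medskip\noindent
{\bf Step 4 (conclusion).} Fix a large integer $p_0$. For distinct $x,x'\in\Omega'$, let $h$ be the largest power of $2$ such that $\mathbf v:=\lfloor x/h\rfloor-\lfloor x'/h\rfloor\in\mathbb Z^d$ satisfies $\|\mathbf v\|_\infty\geqslant p_0$. Then $h\leqslant1$ and $\|\mathbf v\|_\infty\leqslant2p_0$. The \emph{type} of $(x,x')$ consists of $h$, $\mathbf v$ and the residue of $\lfloor x/h\rfloor$ modulo $4p_0$.

The pairs of a given type are those of $(\Omega')^2$ lying in a union $\bigcup_aQ_a\times Q_a'$, where the $Q_a$ are distinct dyadic cubes of side $h$ and $Q'_a=Q_a-h\mathbf v$. Moreover:
\begin{enumerate}
\item[(i)] the directions of two such pairs differ by at most $\vartheta$, provided that $p_0$ is large;
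\item[(ii)] each such pair is at distance $O(h)$, while ${\rm dist}(Q_a,Q'_{a'})\geqslant(p_0-1)h$ for all $a,a'$.
\end{enumerate}

Discard from (\ref{integral}) the configurations in which some pair coincides or has $h<2^{-J}$. This costs $O(L2^{-Jd})=O(L^{-1})$. Divide the others into $O(J^{k^2})$ classes, according to the types of all the pairs $(x_i,x_{i'})$ with $i<i'$. By (i) and Step 1, one fan fits all the configurations of a class. On each class, use this fan and expand the integrand by (\ref{telescope}).

Fix a class and stages $b_1,\dots,b_k\leqslant J$, with scales $r_1,\dots,r_k$. Fix a large integer $p_1$. Divide the class into a bounded number of subclasses, according to the residues modulo $p_1$ of all the vectors $\lfloor\sqrt d\,x_i/(\alpha r_{i'})\rfloor$, $1\leqslant i,i'\leqslant k$. If $(x_i)_i$ and $(x'_i)_i$ belong to the same subclass $\mathcal S$, then
\begin{equation}\label{cross}
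Z_{i,b_i}(x_i)\cap Z_{i',b_{i'}}(x'_{i'})=\varnothing\qquad(i\neq i').
\end{equation}
Indeed, suppose that these zones meet, and let $r=\max\{r_i,r_{i'}\}$. Then $\|x_i-x'_{i'}\|\lesssim r$. By (ii), $\|x_i-x_{i'}\|\lesssim r$, and so $\|x_{i'}-x'_{i'}\|\lesssim r$, with a constant independent of $p_1$. If $p_1$ is large, the equality of residues puts $x_{i'}$ and $x'_{i'}$ in the same cube of diameter $\alpha r$. Their zones then differ by a translation of length at most $\alpha r$, which contradicts (\ref{zones}).

Let $E_i$ be the $i$-th projection of $\mathcal S$. The indicator of $\mathcal S$ is the product of the $\mathbf 1_{E_i}(x_i)$ and of one factor for each pair $i<i'$, namely
\[
\sum_a\mathbf 1_{Q_a}(x_i)\mathbf 1_{Q'_a}(x_{i'})
=\E\Big[\Big(\sum_a\zeta_a\mathbf 1_{Q_a}(x_i)\Big)\Big(\sum_a\zeta_a\mathbf 1_{Q'_a}(x_{i'})\Big)\Big].
\]
Here the $\zeta_a$ are independent uniform signs, which we take independent for different pairs. Thus $\mathbf 1_{\mathcal S}=\E[u_1\otimes\dots\otimes u_k]$ for random functions with $|u_i|\leqslant\mathbf 1_{E_i}$. By (\ref{cross}), Step 3 applies to them. So the integral of $\Phi(g_{1,b_1}(x_1),\dots,g_{k,b_k}(x_k))$ over $\mathcal S$ obeys the bound (\ref{product}).

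Summing over classes, stages and subclasses, the absolute value of (\ref{integral}) is
\[
O\big(J^{k^2+k}(\tau^{-k(d+2)}\epsilon+L\tau^q)+L^{-1}\big).
\]
Recall that $J\asymp\log L$. Choosing $\tau^{-k(d+2)}=L^{\gamma/2}$, and $q$ such that $\tau^q\leqslant L^{-3}$, gives (\ref{claim}).\qed

\subsection{Proof of Theorem \ref{path}}
Let $K=\Ct(t_j)$, $Y_i=\X^i_{j-1}$ and $X_i=\X^i_j$. Let $\varphi_{\mathbf z}$ be the Gaussian density with mean $\mathbf z$ and covariance $(T/n)\mathbf I$. Given $Y_i$, the point $X_i$ is the projection onto $K$ of a vector with density $\varphi_{Y_i}$. We will combine these densities so that the curvature terms of (\ref{surface}) cancel.

There is a polynomial $\mathsf q$ of degree less than $m$ such that, for unit vectors $\mathbf u$,
\begin{equation}\label{radial}
\int_0^\infty t^{i+1}\mathsf q(t^2)\varphi_0(t\mathbf u)dt=\mathbf 1_{i=0}\qquad(0\leqslant i<m).
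\end{equation}
Indeed, this square linear system is injective. A nonzero $\mathsf q(t^2)$ changes sign fewer than $m$ times on $(0,\infty)$, so its product with some nonzero polynomial in $t$ of degree less than $m$ is nonnegative there. For $\mathbf x\in2\B$, set
\[
g_{\mathbf x}(\mathbf y):=\langle\mathbf x,\mathbf y-\mathbf x\rangle\,\mathsf q(\|\mathbf y-\mathbf x\|^2)\,\varphi_{\mathbf x}(\mathbf y).
\]

Let $\mathcal H$ be the Hilbert space with norm $\|g\|_{\mathcal H}:=\|(1+\|\cdot\|^2)^mg\|_{H^m(\R^m)}$. By Sobolev's inequality,
\begin{equation}\label{sobolev}
|g(\mathbf y)|\lesssim(1+\|\mathbf y\|^2)^{-m}\|g\|_{\mathcal H}.
\end{equation}
Let $\mathcal I:=\{i:N/2<i\leqslant N\}$. Define $(w_i(\mathbf x))_{i\in\mathcal I}$ as the minimizer, and $\mathcal E(\mathbf x)$ as the minimum, of
\[
w\longmapsto\Big\|\sum_{i\in\mathcal I}w_i\varphi_{Y_i}-g_{\mathbf x}\Big\|_{\mathcal H}^2+\sum_{i\in\mathcal I}w_i^2.
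\]
These are balancing weights of the kind used by Hirshberg and Wager \cite{HW}. They do not require the law of $Y_i$ to be known.

\begin{lemma}\label{weights}
For $j\geqslant2$ and every $\gamma>0$, $\sup_{\mathbf x\in2\B}\E[\mathcal E(\mathbf x)]\lesssim N^{2\gamma-1}$.
\end{lemma}

\noindent
This lemma is proved in Subsubsection \ref{s_weights}.

\medskip\noindent
{\bf Step 1 (upper bound).} Let $\widehat K\subset K$ be the convex hull of $\frac12\B$ and of the $X_i$ with $i\notin\mathcal I$, and let $\|\cdot\|_{\widehat K}$ be its gauge. The estimator is
\[
\widehat v:=\vol(\widehat K)+\sum_{i\in\mathcal I}w_i(X_i)\,\Xi(X_i),
\qquad\text{where}\quad
\Xi(\mathbf x):=\frac1m\big(1-\max\{1,\|\mathbf x\|_{\widehat K}\}^{-m}\big).
\]
With $h:=d_{\rm H}(\widehat K,K)$, we have $K\subset(1+2h)\widehat K$. Hence $0\leqslant\Xi\leqslant2h$ on $K$.

The local Steiner formula (see Schneider \cite{Schneider}, Section 4.2) provides finite measures $\Theta_0,\dots,\Theta_{m-1}$ on the pairs $(\mathbf x,\mathbf u)$, with $\mathbf x\in\partial K$ and $\mathbf u$ an outer unit normal at $\mathbf x$, such that
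\[
\int_{\R^m\setminus K}\phi=\sum_{i=0}^{m-1}\int\!\!\int_0^\infty\phi(\mathbf x+t\mathbf u)\,t^i\,dt\,\Theta_i(d\mathbf x,d\mathbf u)
\]
for integrable $\phi$. With this indexing, $\Theta_0$ is the surface measure, lifted by the almost everywhere unique normal. By (\ref{radial}), and since $g_{\mathbf y}(\mathbf y)=0$,
\[
\int_{\R^m}\Xi(\Pi_K\mathbf y)\,g_{\Pi_K\mathbf y}(\mathbf y)\,d\mathbf y
=\int\Xi(\mathbf x)\langle\mathbf x,\mathbf u\rangle\,d\Theta_0=\vol(K)-\vol(\widehat K).
\]
The last equality comes from decomposing both bodies into cones with apex $0$.

Condition on $\widehat K$ and on $(Y_i)_{i\in\mathcal I}$. The terms of the sum defining $\widehat v$ are then independent, and the mean of the sum is
\[
\int_{\R^m}\Xi(\Pi_K\mathbf y)\sum_{i\in\mathcal I}w_i(\Pi_K\mathbf y)\varphi_{Y_i}(\mathbf y)\,d\mathbf y.
\]
By (\ref{sobolev}) and the Cauchy--Schwarz inequality, the squared conditional bias of $\widehat v$ is
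\[
O\Big(h^2\int_{\R^m}\mathcal E(\Pi_K\mathbf y)(1+\|\mathbf y\|^2)^{-m}d\mathbf y\Big).
\]
The conditional variance obeys the same bound, because $\varphi_{Y_i}(\mathbf y)\lesssim(1+\|\mathbf y\|^2)^{-m}$ and $\sum_iw_i^2\leqslant\mathcal E$. Since $h$ and $\mathcal E$ are independent, Lemmas \ref{hull} and \ref{weights} give
\[
\E(\widehat v-\vol(K))^2\lesssim N^{2\gamma-1}(\log N/N)^{4/(m-1)}.
\]
Take $\gamma<\varepsilon$.

\medskip\noindent
{\bf Step 2 (lower bound).} We use Bakhvalov's averaging argument \cite{Bakhvalov} on a ball with caps removed. Cornelissen et al. \cite{CAG} use the same bodies for membership queries.

Choose $2nN$ disjoint congruent closed caps of $\B$, each of volume $v_N\asymp N^{-(m+1)/(m-1)}$. Cut each cap off independently with probability $1/2$, and let $\Ct$ be constantly equal to the resulting convex body. At least $nN$ caps contain no point of the $N$ paths.

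The relation $\mathbf x=\Pi_K(\mathbf y)$ only depends on $K$ near $\mathbf x$. So, for fixed Brownian increments, changing the status of unvisited caps leaves all the paths unchanged. Given the paths and the status of the visited caps, the unvisited ones are therefore still cut off independently with probability $1/2$. A binomial variable with parameters $(M,1/2)$ is at $L^1$ distance $\gtrsim\sqrt M$ from every constant. Hence
\[
\mathcal R^{\rm path}_{N,j}\gtrsim v_N\sqrt N\asymp N^{-\frac12-\frac2{m-1}},
\]
which completes the proof.\qed

\subsubsection{Proof of Lemma \ref{weights}}\label{s_weights}
Hermite polynomials span the polynomials. So $g_{\mathbf x}=\Lambda_{\mathbf x}(\mathbf z\mapsto\varphi_{\mathbf z})$, where $\Lambda_{\mathbf x}$ is a linear combination, with bounded coefficients, of derivatives of order less than $2m$ at $\mathbf z=\mathbf x$.

Let $Q$ be a cube contained in ${\rm int}(\frac12\B)$. An expansion in products of Legendre polynomials shows that, on the polynomials of degree at most $k$, the $L^2(Q)$-norm of the functional $\Lambda_{\mathbf x}$ is at most $B^{k+1}$, for a constant $B>1$. On these polynomials, $\Lambda_{\mathbf x}$ is thus represented by some $W_{\mathbf x}\in L^2(Q)$ of norm at most $B^{k+1}$.

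The map $\mathbf z\mapsto\varphi_{\mathbf z}$ extends to an entire function with values in the complexification of $\mathcal H$. So, for each $A>1$, its Taylor remainder of order $k$ at $0$ is $O(A^{-k})$ on $2\B$, together with its derivatives of order less than $2m$. Therefore
\[
\Big\|\int_QW_{\mathbf x}(\mathbf z)\varphi_{\mathbf z}\,d\mathbf z-g_{\mathbf x}\Big\|_{\mathcal H}\lesssim(B/A)^k.
\]
Take $k=\lceil\gamma\log N/\log B\rceil$ and $A=B^{1+1/\gamma}$. This error is then $O(1/N)$, and $\|W_{\mathbf x}\|_{L^2(Q)}\lesssim N^\gamma$.

Since $j\geqslant2$, the law of $Y_i$ coincides on $Q$ with that of $\mathtt H_{j-1}$. It has there a density $p_Y$, bounded below uniformly on $\mathcal C$. Compare the minimizer with the weights
\[
w_i=\frac{W_{\mathbf x}(Y_i)\mathbf 1_Q(Y_i)}{|\mathcal I|\,p_Y(Y_i)}.
\]
They satisfy $\E\sum_iw_i^2\lesssim N^{2\gamma-1}$. The sum $\sum_iw_i\varphi_{Y_i}$ has mean $\int_QW_{\mathbf x}(\mathbf z)\varphi_{\mathbf z}d\mathbf z$ and variance $O(N^{2\gamma-1})$ in $\mathcal H$. The lemma follows.\qed

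\begin{thebibliography}{99}
\bibitem{AL} P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
\bibitem{Bakhvalov} N. S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{J. Complexity} 31, 2015 (Russian original, 1959).
\bibitem{BR} N. Baldin and M. Rei\ss. Unbiased estimation of the volume of a convex body. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem{BV} F. Bernicot and J. Venel. Stochastic perturbation of sweeping process and a convergence result for an associated numerical scheme. \emph{J. Differential Equations} 251, 2011.
\bibitem{BI} E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16, 1975.
\bibitem{Brunel} V.-E. Brunel. Uniform behaviors of random polytopes under the Hausdorff metric. \emph{Bernoulli} 25, 2019.
\bibitem{CFLP} A. Cholaquidis, R. Fraiman, G. Lugosi and B. Pateiro-L\'opez. Set estimation from reflected Brownian motion. \emph{J. R. Stat. Soc. Ser. B} 78, 2016.
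\bibitem{CAG} A. Cornelissen, S. Apers and S. Gribling. How to compute the volume in low dimension? arXiv:2503.02207, 2025.
\bibitem{Eldan} R. Eldan. A polynomial number of random points does not determine the volume of a convex body. \emph{Discrete Comput. Geom.} 46, 2011.
\bibitem{Gayraud} G. Gayraud. Estimation of functionals of density support. \emph{Math. Methods Statist.} 6, 1997.
\bibitem{HW} D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 2021.
\bibitem{LM} G. Last and I. Molchanov. Poisson hulls. arXiv:2212.02150, 2022.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{LP} M. Lewicka and M. R. Pakzad. Convex integration for the Monge--Amp\`ere equation in two dimensions. \emph{Anal. PDE} 10, 2017.
\bibitem{Marie} N. Marie. Multifunction estimation in a time-discretized Skorokhod reflection problem. arXiv:2407.05011, 2024.
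\bibitem{Reilly} R. C. Reilly. On the Hessian of a function and the curvatures of its graph. \emph{Michigan Math. J.} 20, 1973.
\bibitem{RTLV} J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 2009.
\bibitem{Schneider} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory.} Second edition, Cambridge University Press, 2014.
\end{thebibliography}
\end{document}
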